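# The critical mixing rate for minimum average variance estimation of partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum average variance estimation (MAVE) of partially linear single-index models is known to be asymptotically normal for geometrically strongly mixing time series. An algebraic mixing rate is known to suffice when its exponent grows with the dimension of the index.

In this paper, the exact exponent is found for smooth models with bounded covariates, martingale difference errors and a weight function supported in the interior of the design. Let the bandwidth be $n^{-\delta}$, $1/6<\delta<1/4$, and let the mixing coefficients be $O(k^{-\rho})$. If $\rho>\delta/(1-\delta)$, consistent solutions of the MAVE equations have the usual normal limit in every fixed dimension. If $\rho\le\delta/(1-\delta)$, we construct a linear regression with Gaussian errors in which this limit fails. When the inequality is strict, root-$n$ consistency is lost by a power of $n$ along a subsequence. At the optimal smoothing rate the critical exponent is $1/4$. Below $1/4$, no estimator attains the pointwise rate $n^{-2/5}$ uniformly over links with bounded second derivative.

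*AMS subject classification:* 62G08; 62G20; 62M10

*Keywords:* Asymptotic distribution; Local linear smoother; Long memory; Lower bound; Single-index model; Strong mixing

## 1. Introduction

A flexible way to regress a time series on many covariates is the partially linear single-index model (PLSIM)
$$
y=\beta_0^TZ+g(\theta_0^TX)+\varepsilon,\tag{1.1}
$$
where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $|\theta_0|=1$ and the link $g$ is unknown. Carroll et al. [4] studied it for independent data. Xia and Härdle [15] applied the MAVE method of [16] and obtained asymptotic normality from a merely consistent pilot estimator, for any bandwidth $h\sim n^{-\delta}$ with $1/6<\delta<1/4$.

The theorem in [15] covers time series with martingale difference errors and geometrically decaying strong mixing coefficients $\alpha(k)$. Section 6 of that paper adds that $\alpha(k)=O(k^{-\rho})$ is enough, under a summability condition that forces $\rho$ to grow linearly in $p$. The dimension, which the index removes from the smoothing problem, thus returns in the mixing condition. We ask how small $\rho$ can really be.

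The standard tools do not answer this question. The empirical process results in [1,2] and the uniform kernel rates in [10] need summable coefficients, with an exponent that depends on the dimension. Non-summable coefficients are allowed in [5,17], but under stronger types of mixing, such as absolute regularity. Johannes and Subba Rao [12] bounded the mean squared error of kernel regression under slow mixing, without an estimated index. Dong et al. [7] treated (1.1) with integrated regressors, which lead to different limits. We know of no earlier necessary mixing condition for MAVE.

In this paper, we show that for bounded covariates and martingale difference errors, under the regularity conditions of Section 5, the critical exponent is
$$
\rho^*=\frac{\delta}{1-\delta}.\tag{1.2}
$$
The limit theorem holds for $\rho>\rho^*$ and can fail for $\rho\le\rho^*$. The value $\rho^*$ does not depend on $p$ or $q$ and lies between $1/5$ and $1/3$. Hence the mixing coefficients need not even be summable.

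The reason for (1.2) is as follows. A series with exponent $\rho$ can behave atypically for about $n^{1/(1+\rho)}$ consecutive observations, while a smoothing window holds about $nh$ observations. The two numbers agree at $\rho^*$. Above it, no such stretch can dominate a window. At or below it, one stretch can supply all the data in many windows, and can place them so that the local slopes are very noisy. MAVE multiplies its estimating equation by these slopes.

Counterexamples based on rare long sojourns are classical in the theory of mixing; see [8]. The instability of local linear fits on clustered designs is discussed in [14]. Our example combines the two ideas while keeping the marginal design exactly uniform.

## 2. Estimation method and asymptotic results

Let $p\ge2$, $q\ge1$ and $h=n^{-\delta}$ with $1/6<\delta<1/4$. Given $\theta$, put $U_i=\theta^TX_i$, $X_{ij}=X_i-X_j$ and
$$
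w_{ij}=\frac{K\{(U_i-U_j)/h\}}{\sum_lK\{(U_l-U_j)/h\}},\qquad
I_j=1\Big[\frac1{nh}\sum_lK\{(U_l-U_j)/h\}>c_0\Big].
$$
With a weight function $G$, the criterion of [15] is
$$
\frac1n\sum_jG(U_j)I_j\sum_iw_{ij}\,(y_i-\beta^TZ_i-a_j-d_jX_{ij}^T\theta)^2.\tag{2.1}
$$
We call $j$ an anchor, and omit anchors whose local fit is not unique. One step of the PLSIM algorithm freezes $G(U_j)$, $I_j$ and $w_{ij}$, minimizes (2.1) over $(a_j,d_j)$, then minimizes it over $(\beta,\theta)$, and normalizes $\theta$.

For the analysis, rotate the coordinates so that $\theta_0=(1,0,\dots,0)^T$. Write
$$
X=(u,X^\perp),\qquad \theta=(\sqrt{1-|t|^2},\,t),\qquad \Delta=(\beta-\beta_0,\,t),
$$
where all vectors are columns. Let $r_{ij}$ be the residual in (2.1) at the fitted $(a_j,d_j)$. Every fixed point of the algorithm solves $\Psi_n(\Delta)=0$, where
$$
\Psi_n(\Delta)=\frac1n\sum_jG(U_j)I_j\sum_iw_{ij}\binom{Z_i}{d_jX_{ij}^\perp}r_{ij};\tag{2.2}
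$$
see (5.8) below. We call $\hat\Delta$ a *solution of the MAVE equations* if $\Psi_n(\hat\Delta)=o_P(n^{-1/2})$. Define
$$
\xi=(Z,X^\perp),\qquad \Lambda(v)=\operatorname{diag}\{I_q,\,g'(v)I_{p-1}\},\qquad \tilde\xi=\Lambda(u)\{\xi-E(\xi|u)\},
$$
$$
W=E\{G(u)\tilde\xi\tilde\xi^T\},\qquad W_2=E\{G(u)^2\varepsilon^2\tilde\xi\tilde\xi^T\}.
$$

**Theorem 1.** *Suppose (C1)–(C6) in Section 5 hold with $\rho>\delta/(1-\delta)$.*

*(i) Every consistent solution of the MAVE equations satisfies*
$$
\sqrt n\,\hat\Delta\xrightarrow{D}N(0,W^{-1}W_2W^{-1}).\tag{2.3}
$$

*(ii) Start from any consistent estimator. Run $\lceil\log^2n\rceil$ steps of the algorithm with bandwidth $\sqrt h$, and then as many with bandwidth $h$. The result is a consistent solution of the MAVE equations.*

*(iii) Suppose further that $\delta\ge1/5$ and $G(v)>0$, that $\sigma^2(\cdot)=E(\varepsilon^2|u=\cdot)$ is continuous at $v$, and that $E(|\varepsilon|^r|u=\cdot)$ is bounded near $v$ for some $r>2$. Then the local linear estimator $\hat g(v)$ based on a consistent solution satisfies*
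$$
\sqrt{nh}\,\{\hat g(v)-g(v)-\tfrac12\kappa_2g''(v)h^2\}\xrightarrow{D}N\Big(0,\frac{\sigma^2(v)\int K^2}{f_{\theta_0}(v)}\Big),
$$
*where $\kappa_2=\int x^2K(x)\,dx$ and $f_\theta$ is the density of $\theta^TX$.*

These are the limits in [15], written in local coordinates. The pilot in (ii) may converge arbitrarily slowly. For example, least squares over compact sets of parameters and links is consistent by the uniform ergodic theorem whenever those sets contain and identify the true values.

The next theorem is our main lower bound. It concerns the simplest instance of (1.1):
$$
y_i=u_i+\varepsilon_i,\qquad X_i\sim\text{Uniform}[-1,1]^p,\qquad Z_i\sim\text{Uniform}\{-1,1\}^q,\qquad\varepsilon_i\sim N(0,1).\tag{2.4}
$$
Here $\{X_i^\perp\}$, $\{Z_i\}$ and $\{\varepsilon_i\}$ are IID sequences, independent of each other and of $\{u_i\}$. Only $\{u_i\}$ is serially dependent.

**Theorem 2.** *Suppose $K$ is as in (C5), $c_0<1/4$, and $G\ge0$ is Lipschitz, vanishes outside $[-1/2,1/2]$ and has $G(0)>0$. Let $0<\rho\le\delta/(1-\delta)$ and*
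$$
\kappa=\tfrac14\min\Big\{\delta-\frac{\rho}{1+\rho},\ \frac1{10}\Big\}.
$$
*For every $R>0$ there is a series of the form (2.4), satisfying (C1)–(C6) with exponent $\rho$, such that*
$$
\limsup_{n\to\infty}P\Big\{\inf_{|\Delta|\le Rn^{-1/2+\kappa}}|\Psi_n(\Delta)|\ge n^{-1/2}\Big\}\ge\frac1{10}.
$$

If $\rho<\rho^*$, then $\kappa>0$, so no solution is root-$n$ consistent. A better pilot or more iterations cannot help, because the equations have no solution near the true value.

If $\rho=\rho^*$, then $\kappa=0$. The law in (2.3) is the same for all series of the form (2.4). Choosing $R$ so that this law puts mass less than $1/10$ outside the ball of radius $R$, we see that (2.3) fails. This gives the following characterization.

**Corollary.** *For $K$, $G$ and $c_0$ as in Theorem 2, a solution of the MAVE equations with limit (2.3) exists for every series satisfying (C1)–(C6) if and only if $\rho>\delta/(1-\delta)$.*

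For $\delta=1/5$ the critical exponent is $1/4$. The same number is a barrier for every estimator of the link.

**Theorem 3.** *For every $\rho>0$ and $R>0$ there is a design as in (2.4), with $\alpha(k)=O(k^{-\rho})$, such that in the model $y=g(u)+\varepsilon$,*
$$
\limsup_{n\to\infty}\ \inf_{\tilde g}\ \sup_{|g''|\le1}P\{|\tilde g-g(0)|\ge Rn^{-2\rho/(1+\rho)}\}\ge\frac16 .
$$
*The infimum is over all estimators. In particular, the rate $n^{-2/5}$ is unattainable over this class if $\rho<1/4$.*

## 3. The example

We now construct $\{u_i\}$. Fix an integer $A\ge1$. For a rapidly increasing sequence of integers $n_k$, put
$$
h_k=n_k^{-\delta},\qquad M_k=\lceil An_k^{4\kappa}\rceil,\qquad H_k=10M_kh_k,
$$
$$
\ell_k=\lceil n_kH_k\rceil,\qquad c_k=\frac{H_k-H_{k+1}}{M_k},\qquad \tau_k=(2M_k)^{1/4}n_k^{-1/2}.
$$
Choose the $n_k$ so that $H_1\le1/4$, $H_{k+1}\le H_k/(10k)$ and $\ell_k\le\log n_{k+1}$. Then $9h_k\le c_k\le10h_k$.

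At each time in $\mathbb Z$ and for each $k\ge1$, independently, an *episode of level $k$* begins with probability $\lambda_k$, where
$$
1-(1-\lambda_k)^{\ell_k}=p_k:=\frac{H_k-H_{k+1}}{1-H_{k+1}}.
$$
The episode lasts $\ell_k$ time units and carries its own independent offset $\omega\sim\text{Uniform}[0,1)$.

At time $i$, take the highest active level $k$ and the most recent episode of that level, and set
$$
u_i=\sigma_i\big[H_{k+1}+c_k\{J_i+\operatorname{frac}(\omega+\tau_k\gamma_i/c_k)\}\big].\tag{3.1}
$$
Here $\operatorname{frac}$ is the fractional part, and $\sigma_i$, $J_i$, $\gamma_i$ are drawn independently at each time, uniformly from $\{-1,1\}$, $\{0,\dots,M_k-1\}$ and $[-1,1]$, respectively. If no episode is active, $u_i$ is drawn uniformly from $\{H_1<|u|\le1\}$.

During an episode the index therefore falls into $2M_k$ clusters of width $2\tau_k$. Averaging over the offset hides the clusters from the marginal distribution.

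**Lemma 1.** *The series is stationary, $u_i\sim\mathrm{Uniform}[-1,1]$, and $\alpha(m)=O(m^{-\rho})$. As $k\to\infty$, each of the following events has probability tending to $e^{-1}$:*

*(a) no episode of level at least $k$ meets $[1,n_k]$;*

*(b) exactly one such episode meets $[1,n_k]$, it has level $k$, and it lies inside $[1,n_k]$.*

The effect on MAVE can be seen from orders of magnitude. In case (b), the sample contains $Q=2M_k$ isolated clusters of width about $\tau$. The slope fitted in each cluster has an error of order $1/(\tau\sqrt{nh})$. The clusters together add noise of order $\sqrt Q/(n\tau)=\tau$ to $\Psi_n$. This noise changes little while $|\Delta|$ is a small fraction of $\tau$, and the rest of the sample is too weak to cancel it there. The proof of Theorem 2 makes this precise.

## 4. Conclusion

This paper determines how far the mixing condition of [15] can be relaxed under (C1)–(C6). The findings are: (1) the critical exponent is $\delta/(1-\delta)$ in every fixed dimension; (2) the critical value itself is not sufficient; (3) a smaller bandwidth requires faster mixing, which is a further reason to avoid under-smoothing; and (4) two error moments are enough for the parametric part.

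There are some limitations. Theorem 2 concerns the MAVE equations and not all estimators; ordinary least squares is root-$n$ consistent in (2.4). We have not determined the threshold for ridged local fits, and we do not claim that $\kappa$ is the largest possible loss. Unbounded covariates and serially correlated errors are not covered.

## 5. Assumptions and proofs

We make the following assumptions.

**(C1)** $\{(X_i,Z_i,\varepsilon_i)\}$ is strictly stationary and strongly mixing, with $\alpha(k)=O(k^{-\rho})$.

**(C2)** $Z$ is bounded. $X$ has a density $f$ on a compact convex set $\mathcal D$. The functions $f$, $E(Z|X=\cdot)$ and $E(ZZ^T|X=\cdot)$ are Lipschitz on $\mathcal D$.

**(C3)** $g$ has a bounded third derivative.

**(C4)** $E\varepsilon^2<\infty$ and $E\{\varepsilon_i\,|\,X_i,Z_i,(X_j,Z_j,\varepsilon_j)_{j<i}\}=0$.

**(C5)** $K$ is a symmetric Lipschitz density that is nonincreasing on $[0,\infty)$ and vanishes outside $[-1,1]$, and $K'$ has bounded variation. $G\ge0$ is Lipschitz and vanishes outside a compact interval $V$ in the interior of $\theta_0^T\mathcal D$. On $V$, $f_{\theta_0}>c_0\ge0$.

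**(C6)** $W$ is nonsingular.

The Epanechnikov kernel satisfies (C5). Unlike [15], we assume that $Z$ is bounded, center the errors given the current covariates and the past jointly, and keep $G$ away from the trimming boundary. We impose no condition on joint densities at different times, or on pairs of perpendicular projections.

### 5.1. Proof of the main results

For Theorem 1 we may assume $\rho<1$. Fix $\epsilon>0$ so small that $r_n/h$ tends to zero as a power of $n$, where
$$
r_n=n^{-\rho/(1+\rho)+\epsilon},\qquad b_n=(\log n/n)^{1/2}.
$$
This is possible exactly when $\rho>\rho^*$. Let $P_n$ be the empirical measure and put
$$
N_n=P_n\{G(u)\tilde\xi\varepsilon\},\qquad \Delta^*=W^{-1}N_n .
$$
For random quantities, $O$ and $o$ are in probability and uniform over the stated parameters. Constants $C$ may change from line to line.

The next two lemmas are proved in Section 5.2. Both remain true with $\sqrt h$ in place of $h$.

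**Lemma 5.1.** *Under the conditions of Theorem 1, for any $\varrho_n\to0$, uniformly in $|\Delta|\le\varrho_n$,*
$$
\Psi_n(\Delta)=N_n-W\Delta+o(|\Delta|+n^{-1/2})+O(h^3).
$$

**Lemma 5.2.** *Suppose also that $\varrho_nr_n/h^2\to0$ and $h^3+n^{-1/2}=o(\varrho_n)$. There is a fixed matrix $D\ge W$ such that, uniformly in $|\Delta|\le\varrho_n$, the next iterate $\Delta^+$ satisfies*
$$
\Delta^+-\Delta^*=(I-D^{-1}W)(\Delta-\Delta^*)+o(|\Delta-\Delta^*|+n^{-1/2})+O(h^3).
$$

We use the following central limit theorem [9, Theorem 3.2]. If a martingale difference array has $E\max_iD_i^2\to0$ and $\sum_iD_i^2\to\sigma^2$ in probability, with $\sigma^2$ constant, then $\sum_iD_i$ converges in law to $N(0,\sigma^2)$.

**Proof of Theorem 1.** (i) Since $h^3=o(n^{-1/2})$, Lemma 5.1 gives $\hat\Delta=W^{-1}N_n+o(n^{-1/2})$. The summands of $N_n$ are stationary, ergodic, square integrable martingale differences. Hence (2.3) follows.

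(ii) As $0<W\le D$, the matrix $I-D^{-1}W$ is a strict contraction in the norm $(\Delta^TD\Delta)^{1/2}$. Suppose the starting value is $o(\varrho_n)$. By Lemma 5.2 and induction, all iterates stay in the ball $|\Delta|\le\varrho_n$ with probability tending to one. After $\lceil\log^2n\rceil$ steps they are within $o(n^{-1/2})+O(h^3)$ of $\Delta^*$.

For bandwidth $\sqrt h$, the condition on $\varrho_n$ reads $\varrho_nr_n/h\to0$, so $\varrho_n$ may tend to zero as slowly as the pilot requires. The first stage thus ends with error $O(h^{3/2}+n^{-1/2})=o(h)$. In the second stage take $\varrho_n=h$. The output is $\Delta^*+o(n^{-1/2})$, which is a solution by Lemma 5.1.

(iii) Put $T=(U-v)/h$ and $e_k=h^{-1}P_n\{\varepsilon T^kK(T)\}$. Taylor expansion, (5.4) and Lemma A.2(a) in Section 5.2 give
$$
\hat g(v)-g(v)=\{\tfrac12\kappa_2g''(v)+o(1)\}h^2+\{f_{\theta_0}(v)^{-1}+o(1)\}e_0+o(1)e_1+O(|\hat\Delta|).
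$$
The change in $T^kK(T)$ between $\theta$ and $\theta_0$, multiplied by $h/(|t|+1/n)$, forms a regular family in the sense of Lemma A.1. Replacing $\hat\theta$ by $\theta_0$ therefore changes $e_k$ by $O(b_nn^{-1/2}h^{-2})=o(n^{-1/2})$.

At $\theta_0$, orthogonality gives $e_1=O\{(nh)^{-1/2}\}$. For $e_0$, let $D_i=(nh)^{-1/2}\varepsilon_iK(T_i)$. Then $\sum_iE|D_i|^r\to0$. Replacing $\varepsilon_i^2$ by $\min(\varepsilon_i^2,M)$ changes $\sum_iD_i^2$ by $O(M^{1-r/2})$ in mean. By Lemma A.1, the truncated sum is within $O(Mr_n/h)$ of its expectation. Letting $n$ and then $M$ tend to infinity, we get $\sum_iD_i^2\to f_{\theta_0}(v)\sigma^2(v)\int K^2$. The result follows, since $h^2=O\{(nh)^{-1/2}\}$ for $\delta\ge1/5$. □

**Proof of Lemma 1.** Stationarity is clear. We have $\prod_{j\ge k}(1-p_j)=1-H_k$. Thus the highest active level is almost surely finite and equals $k$ with probability $H_k-H_{k+1}$. Given this level, the uniform offset makes $|u_i|$ uniform on $[H_{k+1},H_k]$. Hence $u_i$ is uniform on $[-1,1]$.

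Delete all episodes that begin at times $\le0$. The modified series from time $m\ge1$ onward is independent of the original series up to time $0$. It equals the original series from time $m$ onward unless a deleted episode is active at time $m$. That event has probability at most $\sum_{k:\ell_k>m}p_k$. The choice of $\kappa$ gives $H_k=O(n_k^{-\rho/(1+\rho)})$, and so $H_k=O(\ell_k^{-\rho})$. As $H_k$ decreases geometrically, the sum is $O(m^{-\rho})$.

Finally, $n_k\lambda_k\to1$, $\ell_k/n_k\to0$ and $\sum_{j>k}\lambda_j(n_k+\ell_j)\to0$. The Poisson limit gives (a) and (b). □

**Proof of Theorem 2.** Conditions (C1)–(C6) follow from Lemma 1 and (2.4). Take $n=n_k$, drop the index $k$, and put $Q=2M_k$. Condition on event (b) of Lemma 1, on the position of the episode, and on its offset, which we require to lie in $[1/3,2/3]$. The conditioning event has probability tending to $1/(3e)$.

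The observations in the episode form $Q$ clusters. Their centers $x_l$ are at least $3h$ from $\pm H$ and at least $6h$ from each other. The remaining observations, which we call ordinary, have $|u_i|\ge H$. We consider $|\Delta|\le c\tau$, with $c<1$ chosen later. Since $\tau=o(h)$, each window contains either only ordinary observations or exactly one whole cluster.

Write $\operatorname{Cov}_j$ and $\operatorname{Var}_j$ for moments under the weights $w_{ij}$. Write $[B,B']_j$ for the corresponding covariance after linear regression on $U$. We have
$$
y-\beta^TZ=\frac{U}{\sqrt{1-|t|^2}}+\varepsilon^*,\qquad
\varepsilon^*=\varepsilon-\frac{t^TX^\perp}{\sqrt{1-|t|^2}}-\beta^TZ=\varepsilon+O(|\Delta|).
$$
Let $X^{(2)}$ be the first coordinate of $X^\perp$. The corresponding coordinate of $\Psi_n$ is
$$
\frac1n\sum_jG(U_j)I_j\,d_j\,[X^{(2)},\varepsilon^*]_j,\qquad
d_j=\frac1{\sqrt{1-|t|^2}}+\frac{\operatorname{Cov}_j(\varepsilon^*,U)}{\operatorname{Var}_j(U)}.\tag{5.1}
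$$

Let $\tilde O$ denote a bound up to a power of $\log n$, valid uniformly in $j$ and $\Delta$ with probability tending to one. We repeatedly use the following consequence of the Gaussian tail bound and a polynomial net. Given the design, consider polynomially many vectors $(k_i(t))_{i\le n}$, with Lipschitz constants in $t$ polynomial in $n$ and Euclidean norms at most $B\ge1/n$. Then $\sum_ik_i(t)\varepsilon_i=\tilde O(B)$.

*Ordinary anchors.* The ordinary $u_i$ agree with the series built from levels below $k$. That series is independent of the conditioning, is $\ell_{k-1}$-dependent, and is uniform on $\{H\le|u|\le1\}$. Split it into $\ell_{k-1}\le\log n$ IID subsequences. The Dvoretzky–Kiefer–Wolfowitz inequality then shows that its empirical distribution function has error $\tilde O(n^{-1/2})=o(h)$.

Every ordinary window with $|u_j|\le3/4$ has at least one half outside $(-H,H)$. Its density estimate is therefore between $1/4-o(1)$ and $1/2+o(1)$. Hence $I_j=1$, and $\operatorname{Var}_j(U)/h^2$ is bounded away from zero.

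It follows that $[X^{(2)},\varepsilon]_j=\tilde O\{(nh)^{-1/2}\}$. Since $\tau=o\{(nh)^{-1/2}\}$, we also have $d_j=1+\tilde O\{(nh^3)^{-1/2}\}$. The ordinary part of (5.1) is thus
$$
\frac1n\sum_{j\ \mathrm{ordinary}}G(U_j)[X^{(2)},\varepsilon]_j+O(|\Delta|)+\tilde O\{(nh^2)^{-1}\}.
$$
The first term equals $n^{-1}\sum_ik_i(t)\varepsilon_i$, where $|k_i(t)|\le C$ and $|k_i(t)-k_i(t')|\le C|t-t'|/h$. Indeed, each observation enters $O(nh)$ windows with weight $O\{1/(nh)\}$, and the local denominators are bounded below. Replacing $t$ by $0$ costs $\tilde O\{\tau/(h\sqrt n)\}$. As $\delta<1/4$, the ordinary part is
$$
n^{-1/2}\Gamma+O(|\Delta|)+o(n^{-1/2}).\tag{5.2}
$$
Here $\Gamma$ does not depend on $\Delta$ and is, given the design, centered Gaussian with variance at most $C$. Neither $C$ nor the constant in $O(|\Delta|)$ depends on $A$.

*Cluster anchors.* Condition also on the cluster memberships. The cluster sizes are $m_l=\{5+o(1)\}nh$ uniformly in $l$, with probability tending to one. Since $K(0)\ge1/2$, we have $I_j=1$.

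Within cluster $l$, the vectors $\zeta_i=(\sigma_i\gamma_i,X_i^\perp)$ are IID uniform on $[-1,1]^p$, and
$$
U_i=\sqrt{1-|t|^2}\,(x_l+\tau\vartheta^T\zeta_i),\qquad
\vartheta=(1,s),\qquad s=\frac{t}{\tau\sqrt{1-|t|^2}}.
$$
Put $\eta=Q^{1/4}h^{1/2}$. Each of $\tau/h$, $m_l^{-1/2}$ and $\tau m_l^{1/2}$ is $O(\eta)$. Moreover,
$$
\sqrt Q\,\eta=O(n^{3/40-1/12}),
$$
which tends to zero as a power of $n$.

The weights in a cluster are $m_l^{-1}\{1+O(\tau/h)\}$. Define $\nu_l=(3/m_l)^{1/2}\sum_{i\in l}\zeta_i\varepsilon_i$. Hoeffding's inequality and the Gaussian bound above give
$$
\operatorname{Cov}_j(\zeta,\zeta)=\tfrac13I+\tilde O(\eta),\qquad
\operatorname{Cov}_j(\zeta,\varepsilon^*)=(3m_l)^{-1/2}\{\nu_l+\tilde O(\eta)\}.
$$
Let $\vartheta_*=\vartheta/|\vartheta|^2$ and $\vartheta_\perp=(0,1,0,\dots,0)^T-s_1\vartheta_*$. Then
$$
\sqrt{1-|t|^2}\,d_j=1+\tau^{-1}(3/m_l)^{1/2}\{\vartheta_*^T\nu_l+\tilde O(\eta)\},
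$$
$$
[X^{(2)},\varepsilon^*]_j=(3m_l)^{-1/2}\{\vartheta_\perp^T\nu_l+\tilde O(\eta)\}.
$$

Now multiply these expressions and sum over the anchors. We use $G(U_j)=G(x_l)+O(\tau)$, $1/(n\tau)=\tau/\sqrt Q$ and the orthogonality $\vartheta_*^T\vartheta_\perp=0$. The leading $1$ in $d_j$ contributes $\tilde O(Q\sqrt{nh}/n)=\tilde O(\tau\sqrt Q\,\eta)$. Thus, with
$$
Y=Q^{-1/2}\sum_lG(x_l)(\nu_l\nu_l^T-I),
$$
the cluster part of (5.1) equals
$$
\tau\{\vartheta_*^TY\vartheta_\perp+\tilde O(\sqrt Q\,\eta)\}=\tau\{Y_{12}+O(c|Y|)+o(1)\}.\tag{5.3}
$$

*Choice of the constants.* The $\nu_l$ are independent, have bounded moments of every order, and satisfy $E\nu_l\nu_l^T=I$ and $E(\nu_{l1}\nu_{l2})^2=1+2/m_l$. Also $G(x_l)\to G(0)$ uniformly, and $Q\ge2A$. By the Berry–Esseen theorem, for large $A$ and then large $n$,
$$
P\{|Y_{12}|\ge G(0)/20\}\ge0.95 .
$$
By Chebyshev's inequality, there is a $C_1$ not depending on $A$ such that $|Y|+|\Gamma|\le C_1$ with probability at least $0.95$ for large $n$.

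On both events, (5.2) and (5.3) give, for all $|\Delta|\le c\tau$,
$$
|\Psi_n(\Delta)|\ge\tau\{G(0)/20-Cc-o(1)\}-C_1n^{-1/2},
$$
with $C$ independent of $A$. Fix $c$ with $Cc\le G(0)/40$. Since $\tau\ge A^{1/4}n^{-1/2+\kappa}$, a large $A$ makes the right side at least $n^{-1/2}$ and gives $c\tau\ge Rn^{-1/2+\kappa}$. The limiting probability is at least $0.9/(3e)>1/10$. □

**Proof of Theorem 3.** Use the construction of Section 3 with $\kappa=0$ and with $\rho/(1+\rho)$ in place of $\delta$. Lemma 1 still holds, and $H_k=10An_k^{-\rho/(1+\rho)}$. On event (a), no $u_i$ lies in $(-H_k,H_k)$.

Let $\phi$ be smooth and supported in $[-1,1]$, with $|\phi''|\le1$ and $\phi(0)>0$. On event (a), the links $u$ and $u+H_k^2\phi(u/H_k)$ generate identical data. For one of them, any estimator errs by at least $H_k^2\phi(0)/2$ with probability at least $1/(2e)-o(1)>1/6$. Take $A$ large. □

### 5.2. Proofs of Lemmas 5.1 and 5.2

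We first give two basic lemmas. Call a family of functions $\{\varphi_\vartheta\}$ *regular* if it is uniformly bounded, $\vartheta$ ranges over a subset of $[-n^C,n^C]^d$ with $d$ fixed, and $\|\varphi_\vartheta-\varphi_{\vartheta'}\|_\infty\le n^C|\vartheta-\vartheta'|$.

**Lemma A.1.** *Under (C1) with $\rho<1$, a regular family of functions of $(X,Z,\varepsilon)$ satisfies $\sup|(P_n-P)\varphi|=O(r_n)$. Under (C4) as well, a regular family of functions of $(X,Z)$ satisfies $\sup|P_n(\varepsilon\varphi)|=O(b_n)$.*

Up to the factor $n^\epsilon$, the first rate is that of Yu [17] for absolutely regular sequences. To obtain it under strong mixing, we combine a stopping argument of the type in [11] with the Hilbert space covariance inequality of Dehling and Philipp [6].

**Proof.** A net reduces both claims to $N\le n^C$ functions. For the first claim, assume that they are centered and bounded by one.

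We use the inequality $|\operatorname{Cov}(B,B')|\le4\alpha\|B\|_\infty\|B'\|_\infty$, where $\alpha$ is the mixing coefficient between $B$ and $B'$; see [13]. For finitely valued Euclidean vectors it implies
$$
|E\langle B,B'\rangle-\langle EB,EB'\rangle|\le8\alpha\,\sup|B|\,\sup|B'| .
$$
Indeed, the matrix $P(B=x,B'=x')-P(B=x)P(B'=x')$ has bilinear form at most $4\alpha$ on sign vectors, and the real Grothendieck constant is less than $2$.

Divide the sample into $L\le2n/\ell$ blocks of length $\ell=\lceil nr_n\rceil$, the last possibly shorter. Call an interval of blocks *large* for $\varphi$ if the sum of $\varphi$ over it exceeds $\ell$ in absolute value. Call $\varphi$ *$k$-heavy* if it has $k$ large intervals, any two separated by at least one block.

We first bound the probability that a fixed $\varphi$ is $1$-heavy. From the sum over block $b$, subtract its conditional mean given the past up to block $b-2$. These conditional means have $L^1$ norm at most $4\ell\alpha(\ell)$. The remainders form two martingale difference sequences, for odd and even $b$, with variances $O(\ell^{2-\rho})$. By the inequalities of Markov and Doob, the probability is at most $\pi=Cn\ell^{-1-\rho}$.

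Let $\mathcal N_k$ be the number of $k$-heavy functions. Let $A_b\in\{0,1\}^N$ mark those that first become $k$-heavy at block $b$. Let $F_b\in\{0,1\}^N$ mark those that are $k$-heavy within blocks $b+2,\dots,L$. Then
$$
\mathcal N_{2k}\le\sum_b\langle A_b,F_b\rangle .
$$
Fix $x>0$. Replace $A_b$ by zero if $\sum_{b'\le b}|A_{b'}|^2>x$, and replace $F_b$ by zero if $|F_b|^2>x$. Nothing changes on $\{\mathcal N_k\le x\}$.

The modified $A_b$ and $F_b$ have norms at most $\sqrt x$ and depend on data separated by one block. Also $\sum_b|A_b|^2\le x$, and every coordinate of $EF_b$ is at most $\pi$. Therefore, for large $n$,
$$
E(\mathcal N_{2k};\,\mathcal N_k\le x)\le\{\pi+8L\alpha(\ell)\}x\le n^{-\epsilon}x .
$$
Hence $P(\mathcal N_{2k}>n^{-\epsilon/2}x,\ \mathcal N_k\le x)\le n^{-\epsilon/2}$.

Start from $\mathcal N_1\le N$ and apply this bound $J$ times, where $J$ is a constant with $Nn^{-J\epsilon/2}<1$. With probability tending to one, no function is $2^J$-heavy. Now scan the blocks from the left, close an interval as soon as it is large, skip one block, and restart. Each cycle contributes at most $3\ell$. Thus every full sum is at most $3\cdot2^J\ell$, which proves the first claim.

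For the second claim we use [3, Theorem 2.1]: a square integrable martingale satisfies
$$
P(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y)\le2e^{-x^2/(2y)}.
$$
For $M_n=\sum_i\varepsilon_i\varphi(X_i,Z_i)$, the two quadratic variations are bounded, for all $\varphi$ at once, by one random variable with mean $O(n)$. A union bound completes the proof. □

We now turn to local averages. Let $U=\theta^TX$ and $T=(U-v)/h$. By the mean value formula in $t$,
$$
y-\beta^TZ=g(U)+\varepsilon-\Delta^T\psi_t,
$$
where $\psi_t$ consists of $Z$ and a Lipschitz function of $(t,X)$, and $\psi_0=\Lambda(u)\xi$. Let $\varphi$ be a product of at most two coordinates of $(1,\xi,\psi_t)$, and let $L(x)=x^kK(x)$ with $k\le3$. Put
$$
\hat m(v)=h^{-1}P_n\{\varphi L(T)\},\qquad m(v)=h^{-1}P\{\varphi L(T)\},\qquad e(v)=h^{-1}P_n\{\varepsilon\varphi L(T)\}.
$$

For small $t$ and $v$ near $V$, the sections $\mathcal D\cap\{\theta^Tx=v\}$ are convex and contain balls of a fixed radius. They therefore vary in a Lipschitz way with $(t,v)$. By (C2), $f_\theta(v)E(\varphi|U=v)$ is Lipschitz in $(t,v)$, and
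$$
m(v)=f_\theta(v)E(\varphi|U=v)\int L+O(h).\tag{5.4}
$$

**Lemma A.2.** *Under the conditions of Theorem 1, the following hold uniformly in small $t$.*

*(a) $\sup_v|\hat m-m|=O(r_n/h)$, $\ \sup_v|e|=O(b_n/h)$ and $P_ne(U)^2=O(b_n^2/h)$.*

*(b) Let $\hat m$ and $m$ be vectors of such averages. Let $F(v,\cdot)$ vanish for $v\notin V$ and have two uniformly bounded derivatives in a fixed neighborhood of $m(v)$. Suppose $F$ and its first derivative are bounded and Lipschitz in $v$. Then*
$$
P_nF\{U,\hat m(U)\}=\int F\{v,m(v)\}f_\theta(v)\,dv+O(r_n),
$$
$$
P_n[F\{U,\hat m(U)\}e(U)]=\int F\{v,m(v)\}e(v)f_\theta(v)\,dv+O(r_nb_n/h).
$$

**Proof.** The supremum bounds follow from Lemma A.1.

Let $(\phi,\bar r)$ stand for either $(\hat m-m,r_n)$ or $(e,b_n)$. The Fourier transform of $\phi$ is $\hat L(-hs)\Phi(s)$, where $\Phi(s)$ is $(P_n-P)(\varphi e^{isU})$ or $P_n(\varepsilon\varphi e^{isU})$, respectively. By Lemma A.1, $\Phi=O(\bar r)$ uniformly on $|s|\le n^2$, and $\Phi=O(1)$ everywhere. By (C5), $|\hat L(s)|\le C/(1+s^2)$. Plancherel's identity therefore gives
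$$
\int(\phi^2+h^2\phi'^2)=O\{\bar r^2/h+(nh)^{-2}\}=O(\bar r^2/h).
$$
On an interval of length $h$ we have $\sup\phi^2\le2h^{-1}\int\phi^2+h\int\phi'^2$. Lemma A.1, applied to Lipschitz majorants, shows that all such intervals have empirical mass $O(h+r_n)=O(h)$. Summing over a partition gives
$$
P_n\phi(U)^2=O(\bar r^2/h).\tag{5.5}
$$
This proves (a).

Let $w(v)$ be $F\{v,m(v)\}$ or one of its first derivatives in the second argument. The functions $w(U)e^{isU}$, $|s|\le n^2$, form a regular family. Fourier inversion, with the same split at $|s|=n^2$, gives
$$
|(P_n-P)\{w(U)\phi(U)\}|\le C\int|\hat L(hs)|\,|\Phi(s)|\,|(P_n-P)\{w(U)e^{isU}\}|\,ds=O(r_n\bar r/h).\tag{5.6}
$$
Moreover, $\int w(\hat m-m)f_\theta$ is $P_n-P$ applied to a regular family, and so is $O(r_n)$.

For the first formula in (b), expand $F$ about $m$. Apply Lemma A.1 to the constant term, the last two bounds to the linear term, and (5.5) to the quadratic remainder. Note that $r_n^2/h=o(r_n)$. For the second formula, replacing $\hat m$ by $m$ costs $O(r_nb_n/h)$, by (5.5) and the Cauchy–Schwarz inequality. Then apply (5.6). □

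**Proof of Lemma 5.1.** By (5.4) and Lemma A.2(a), with probability tending to one the trimming is inactive on $V$, and the local variance of $T$ is bounded away from zero there.

Let $S(B)$ be the local slope of $B$ on $T$ at $v$. Let $[B,B']$ be the local covariance after regression on $T$. For the variables below, these are smooth rational functions of the averages $\hat m$, and are linear in the averages $e$ when $\varepsilon$ appears. Taylor expansion of $g$ shows that the fitted slope and the residual covariance are
$$
\begin{aligned}
d(v)&=g'(v)+O(h)+h^{-1}S(\varepsilon)-h^{-1}\Delta^TS(\psi_t),\\
R(v)&=[\xi,\varepsilon]-[\xi,\psi_t^T]\Delta+\tfrac12h^2g''(v)[\xi,T^2]+O(h^3).
\end{aligned}\tag{5.7}
$$
Since the local residuals have mean zero,
$$
\Psi_n=P_n\big[G(U)\operatorname{diag}\{I_q,d(U)I_{p-1}\}R(U)\big].
$$
By (5.4) and the symmetry of $K$, the population versions of $S(\psi_t)$ and $[\xi,T^2]$ are $O(h)$.

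First replace $d$ by $g'$. Lemma A.2(b) gives
$$
P_n(G\Lambda[\xi,\psi_t^T])=W+o(1),\qquad P_n(G\Lambda g''[\xi,T^2])=O(h+r_n)=O(h),
$$
$$
P_n(G\Lambda[\xi,\varepsilon])=P_n(\varepsilon\chi_t)+O(r_nb_n/h).
$$
Here
$$
\chi_t=\int G(v)\Lambda(v)\,\xi_v\,\frac{K(T)}{P\{K(T)\}}\,f_\theta(v)\,dv,
$$
and $\xi_v$ is the residual of $\xi$ from its population local linear regression at $v$. By (5.4), $\chi_t=G(u)\tilde\xi+O(h+|t|)$ uniformly. The family $\{\chi_t-G(u)\tilde\xi\}/(h+|t|)$ is regular. Lemma A.1 thus gives
$$
P_n(\varepsilon\chi_t)=N_n+O\{b_n(h+|t|)\}.
$$
All these remainders have the required order.

It remains to bound $P_n\{G(d-g')R^\perp\}$, where $R^\perp$ consists of the last $p-1$ coordinates of $R$. Over the anchors in $V$, the root mean squares of $S(\varepsilon)$ and $[\xi,\varepsilon]$ are $O(b_nh^{-1/2})$. The other local statistics in (5.7) are bounded. By the Cauchy–Schwarz inequality, all products but one are of total order
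$$
(h+b_nh^{-3/2})(b_nh^{-1/2}+|\Delta|+h^2)+h^{-1}|\Delta|(b_nh^{-1/2}+h^2).
$$
This is $o(|\Delta|+n^{-1/2})+O(h^3)$, because $\delta<1/4$ implies $b_n^2/h^2=o(n^{-1/2})$. The remaining product is
$$
h^{-1}P_n\{G\,\Delta^TS(\psi_t)\,[X^\perp,\psi_t^T]\Delta\}.
$$
Applying Lemma A.2(b) to each coordinate shows that it is $O\{|\Delta|^2(h+r_n)/h\}=o(|\Delta|)$. □

**Proof of Lemma 5.2.** Write the new index, before normalization, as $(1+\lambda)\theta+(0,s)$, and put $\Delta'=(\beta^+-\beta,s)$. The step regresses $r_{ij}$ on $(Z_i,d_jX_{ij}^\perp)$ and $d_j(U_i-U_j)/h$. The last regressor is orthogonal to the residuals. Hence the normal equations have the form
$$
\begin{pmatrix}D_n&C_n\\C_n^T&\Omega_n\end{pmatrix}\binom{\Delta'}{h\lambda}=\binom{\Psi_n}{0}.\tag{5.8}
$$
The matrix is positive semidefinite, so $\Delta'=0$ implies $\Psi_n=0$. This is the fixed point property stated in Section 2.

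By (5.4), (5.7) and Lemma A.2(a),
$$
\sup_V|d-g'|=O\{h+b_n/h^2+\varrho_n(1+r_n/h^2)\}=o(1).
$$
The local means of $T$ and $T\xi$ are $O(h+r_n/h)$, and therefore $C_n=O(h+r_n/h)$. Replacing local moments by their uniform limits and using the ergodic theorem, we get
$$
\Omega_n\to\kappa_2E\{G(u)g'(u)^2\},\qquad D_n\to D=W+E\{G(u)\mu\mu^T\},
$$
where $\mu=\big(E(Z|u),\ g'(u)\{E(X^\perp|u)-X^\perp\}\big)$. The limit of $\Omega_n$ is positive by (C6).

Thus $\Delta'=\{D^{-1}+o(1)\}\Psi_n$. Lemma 5.1 gives $\Psi_n=O(\varrho_n)$, so $\lambda=O\{(1+r_n/h^2)\varrho_n\}=o(1)$. After normalization, $t^+=t+s+o(|s|)$. Hence
$$
\Delta^+=\Delta+\{D^{-1}+o(1)\}\Psi_n(\Delta).
$$
Substituting Lemma 5.1 and $N_n=W\Delta^*$ completes the proof. □
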